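\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\plo}{p_{\mathrm{lo}}}
\newcommand{\pup}{p_{\mathrm{hi}}}

\begin{document}

\title{Deterministic Truthful Multi-Parameter Auctions with Stochastic Supply:\\ No Finite Approximation for Any Unbounded Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study auctions for unit-demand bidders in which distinct items arrive in a known order and must be allocated on arrival. The number of items is drawn from a \emph{known} distribution, and truthfulness is required for each realization of this number. Devanur, Sivan and Syrgkanis ruled out any finite deterministic approximation to social welfare for adversarial supply, and asked what is possible when the distribution is known. We show that the impossibility persists for \emph{every} distribution with unbounded support, already with two bidders and without individual rationality. For two bidders and any distribution with bounded support, the best deterministic factor is between $\Omega(\Lambda/\log(2\Lambda))$ and $2\Lambda$, where $\Lambda$ is the sum of the hazard rates. With at most $m$ items and any number $n\ge2$ of bidders, the best deterministic factor for the worst distribution is between $(1-o(1))\,m/(2\ln m)$ and $m$. This answers in the negative their question of whether a factor of $\min\{m,n\}$ is attainable.
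\end{abstract}

\section{Introduction}
This paper is about the following auction problem with \emph{stochastic online supply}.
\begin{quote}
Unit-demand bidders report their values for items $1,2,3,\dots$ in advance. The items then arrive in this order, and each is irrevocably allocated or discarded when it arrives. The supply ends after $T$ items. The auctioneer knows the distribution of $T$, and may postpone all payments until $T$ is revealed. The aim is to maximize expected social welfare with a deterministic mechanism in which truthful bidding is a dominant strategy for every realization of $T$.
\end{quote}

\paragraph{Relevance of the model}
Devanur, Sivan and Syrgkanis~\cite{DSS} introduced the adversarial version of this problem as a model of online advertising. Their main theorem says that, with two bidders and two items, no deterministic, truthful and individually rational (IR) mechanism has a finite approximation factor. One of the remedies they propose is stochastic supply. It is an appealing one, since a seller can estimate traffic far more easily than values. Truthfulness for each realization means that the bidders need not share the seller's forecast~\cite{BBR}.

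The difficulty comes from three requirements taken together. As observed in~\cite{DSS}, relaxing any one of them makes a finite factor easy to obtain.
\begin{itemize}
\item Randomized mechanisms. Giving all items to a random one of the $n$ bidders is an $n$ approximation.
\item Truthfulness on average over $T$. The VCG mechanism applied to expected welfare implements the best online allocation. This is at least as good as the greedy allocation, which is a $2$ approximation~\cite{FKMMP}.
\item Identical items. Serving the bidders in order of value is optimal, and is truthful with deferred payments.
\end{itemize}

\subsection{Our Contribution}

Let $p_t=\Pr[T\ge t]$, and let $m$ be the largest possible number of items. Our bounds are in terms of the \emph{total hazard}
\[
\Lambda=\sum_{t:\,p_t>0}\Pr[T=t\mid T\ge t]=\E[1/p_T].
\]
For instance, $\Lambda\approx\ln m$ if $T$ is uniform on $\{1,\dots,m\}$, and $\Lambda=(m+1)/2$ if $p_t=2^{1-t}$ for $t\le m$. Two examples show what knowledge of the distribution can buy.

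\paragraph{Example 1: Two items}
With two bidders and two items, there is a truthful $2$ approximation for every known value of $p_2$~\cite[Section 4]{DSS}. So the instance behind the adversarial impossibility becomes easy.

\paragraph{Example 2: Weighted discount mechanism}
That mechanism extends to more bidders and items. Score each bidder by the maximum of $p_t$ times her bid for item $t$. Let $M'$ be the second highest score, and offer item $t$ to the top bidder at price $M'/p_t$. She takes an item whenever it is her best deal so far, and pays only for the last one she takes. This is truthful. However, if two bidders both bid $(1-t\epsilon)/p_t$ for each item $t$, only item $1$ is sold. For small $\epsilon>0$ the welfare is about $1$, while the optimum is at least about $\Lambda$.

\medskip
With only two bidders, a loss that grows with the number of items looks avoidable. Indeed, \cite{DSS} asks whether Example 1 generalizes to a $\min\{m,n\}$ approximation, and whether one can do better still.

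\begin{quote}
{\bf Main Question.} When the supply distribution is known, is there a deterministic truthful mechanism whose approximation factor depends only on the number of bidders?
\end{quote}

Our main result (Theorem~\ref{thm:main}) is that there is none. With two or more bidders, no deterministic truthful mechanism has a finite factor under \emph{any} distribution with unbounded support, such as a geometric or a (shifted) Poisson distribution. For bounded support, every such mechanism loses a factor of $\Omega(\Lambda/\log(2\Lambda))$. Example 2 has factor at most $\min\{m,n\Lambda\}$, so for two bidders it is optimal up to a logarithm for each distribution separately. For the worst distribution on $m$ items it is optimal up to a logarithm for every $n\ge2$. We do not close this logarithmic gap. None of our lower bounds assumes IR or excludes subsidies.

The same argument gives an exact form of the two-item theorem of~\cite{DSS}. If the probability of the second item is known only to lie in an interval $[\plo,\pup]$ with $0<\pup<1$, the best deterministic factor is $1+\sqrt{\pup/\plo}$ (Theorem~\ref{thm:two}). The case $\plo=0$ implies their impossibility, and the case $\plo=\pup$ shows that Example 1 is optimal.

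\paragraph{Technical takeaways}
A mechanism that knows the distribution escapes the argument of~\cite{DSS} by placing reserve prices on early items whenever a late item is contested. We show that these reserves reinforce one another. A bidder can bid just below all the reserves established so far. This raises the optimal welfare and contributes nothing to the welfare of the mechanism, so the next reserve has to be higher. The reserves therefore grow exponentially, even after weighting by arrival probabilities, until they violate the approximation guarantee themselves.

\subsection{Related Work}

\paragraph{Closely related work}
Three papers are nearest to ours.
\begin{enumerate}
\item Devanur, Sivan and Syrgkanis~\cite{DSS} prove the adversarial impossibility and pose the stochastic question. We know of no earlier unbounded lower bound for a fixed number of bidders and a known distribution. We use two of their ideas. One is the description of a truthful mechanism by item prices. The other is that utility from an early item shifts the threshold for a later item, in a way that the opponent's prices cannot track. Example 2 is a direct extension of their mechanism.
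\item Babaioff, Blumrosen and Roth~\cite{BBR} introduced the combination of stochastic supply, worst-case values and truthfulness for every realization. They treat identical items with immediate payments. For deterministic mechanisms they prove a lower bound of $n$ under adversarial supply and of $\Omega(\sqrt{\log n/\log\log n})$ under general known distributions, and they obtain a constant factor when the hazard rate is nondecreasing. The geometric distribution has a constant hazard rate, so this last result has no analogue for distinct items. Sums of hazard rates also appear in their analysis.
\item Feldman, Fusco, Leonardi, Mauras and Reiffenh\"auser~\cite{FFLMR} study adversarial arrivals when each bidder has one value and a set of acceptable items. For private sets and non-myopic bidders they show that the deterministic factor is $\min\{m,n\}$, and they give a randomized mechanism with a logarithmic factor.
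\end{enumerate}

\paragraph{Other related work}
Online supply of identical items has also been studied for revenue~\cite{MS} and for bidders with budgets~\cite{GMP}. Deng, Panigrahi and Zhang~\cite{DPZ} consider combinatorial auctions with online items and myopic bidders. Alijani et al.~\cite{ABGMW} prove prophet inequalities in which buyers arrive online and items perish at random times.

\section{Model and Main Result}

There are $n\ge2$ bidders. The supply $T$ is a random positive integer, and the items are the integers $t\ge1$ with $p_t>0$. A bidder's type $v=(v_1,v_2,\dots)$ is a nonnegative vector with finitely many nonzero entries. Her value for a set $S$ is $\max_{t\in S}v_t$, and her utility is her value minus her payment. A maximum over an empty set is $0$. We write $e_t$ for the $t$-th unit vector and $\|v\|=\max_t v_t$.

A deterministic mechanism assigns each item to at most one bidder, as a function of the bids alone. When the supply is $T$, the assignments of items $1,\dots,T$ take effect. A bidder may receive several items. Payments are real numbers that depend on the bids and on $T$. The mechanism may be tailored to the distribution, and its computation is unrestricted.

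The mechanism is \emph{dominant strategy incentive compatible} (DSIC) if, for every supply in the support of $T$ and all bids of the others, a bidder maximizes her utility by reporting her type. It is IR if this utility is always nonnegative. Let $\ALG$ be the welfare of the mechanism and $\OPT$ the weight of a maximum matching between the bidders and the items that arrive, both in expectation over $T$. The mechanism has \emph{approximation factor} $H\ge1$ if $\OPT\le H\cdot\ALG$ for every profile of types.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $n\ge2$ and a known supply distribution, and consider any deterministic DSIC mechanism.
\begin{enumerate}
\item If the support of $T$ is unbounded, the mechanism has no finite approximation factor.
\item If the support is bounded and the mechanism has factor $H$, then $H\ln H\ge(\Lambda-3)/18$.
\item If there are $m\ge4$ items, $p_t=m^{1-t}$, and the mechanism has factor $H$, then $H\ge\frac{m-4}{2\ln m}-1$.
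\end{enumerate}
\end{theorem}

The next two theorems complement it.

\begin{theorem}\label{thm:upper}
For every known distribution on at most $m$ items, there is a deterministic DSIC+IR mechanism with factor $\min\{m,n\Lambda\}$.
\end{theorem}

\begin{theorem}\label{thm:two}
Let there be $n\ge2$ bidders and two items, and let $0\le\plo\le\pup<1$ with $\pup>0$. Consider the deterministic mechanisms that are DSIC for both supplies and have factor $H$ for every $p_2\in[\plo,\pup]$. If $\plo>0$, the least possible $H$ is $1+\sqrt{\pup/\plo}$, and an IR mechanism attains it. If $\plo=0$, no finite $H$ is possible.
\end{theorem}

We outline the argument next. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:upper} proves Theorems~\ref{thm:upper} and~\ref{thm:two}.

\subsection{Intuition, Insights and Proof Map}

Two bidders $V$ and $W$ compete for a late item $j$. Each faces item prices set by the other's bid, and receives an item if it is a strictly better deal than everything before it. If $V$ earns utility $\delta$ from an earlier item $s$, her threshold for item $j$ goes up by $\delta$ (Figure~\ref{fig:threshold}). To keep item $j$ from going unsold, the mechanism would have to offer it to $W$ whenever $V$ is below this raised threshold. But $W$ can erase $V$'s utility by bidding on item $s$, and then both bidders are entitled to item $j$. This conflict is the one found in~\cite{DSS}.

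\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\draw[->] (0,0)--(7,0) node[right]{$v_s$};
\draw[->] (0,0)--(0,4.4) node[above]{$v_j$};
\draw[thick] (0,1.3)--(2.3,1.3)--(5.2,4.2);
\draw[dotted] (2.3,0)--(2.3,1.3)--(6.5,1.3);
\node[left] at (0,1.3) {$\pi_j(w)$};
\node[below] at (2.3,0) {$\pi_s(w)$};
\node at (1.7,3.1) {$V$ claims $j$};
\node at (5,0.6) {$V$ declines $j$};
\fill (4.5,2.8) circle (2pt) node[right]{$v$};
\end{tikzpicture}
\caption{The threshold of $V$ for item $j$ when she bids only on items $s$ and $j$, at prices $\pi_s(w)$ and $\pi_j(w)$. The marked type declines $j$ only because of her utility from $s$.}
\label{fig:threshold}
\end{figure}

With a known distribution the conflict is not yet a contradiction. The mechanism can afford to waste item $j$ if the sale of item $s$ alone yields welfare $\OPT/H$. What we learn is that one of the bidders faces a price of about $\OPT/(Hp_s)$ for item $s$, even when her opponent bids on item $j$ only.

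We now let that bidder bid somewhat less than this price for item $s$. We call such bids \emph{padding}. Padding earns nothing, but it increases her side's benchmark by a factor of $1+\Omega(1/H)$. We repeat the argument with a later and less likely item in place of $s$. There is room for $\Omega(\Lambda)$ rounds, whereas padding cannot increase either benchmark by more than a factor of $H$ in total. This gives $\Lambda=O(1+H\log H)$.

The delicate point is that padding is known to be harmless only against an opponent who bids on item $j$ alone. When two padded types meet, their prices may drop, and the padding may generate utility that removes the conflict. Lemma~\ref{lem:key} deals with this by a case distinction. Either we can drop the padding of $W$ altogether, or we can give her enough utility from item $s$ that any utility from her padding is irrelevant. No continuity of the mechanism is assumed.

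\section{Proof of Main Result}\label{sec:proof}

We first describe DSIC mechanisms from the viewpoint of one bidder. We then add the approximation guarantee, and finally play the two bidders against each other.

Throughout this section, all bidders other than $V$ and $W$ have type $0$. We select items $t_1<\dots<t_j$ in the support of $T$, and consider only types that vanish on all other items. We refer to $t_r$ as item $r$, and write $q_r=p_{t_r}$ for its arrival probability. Thus item $j$ is the last one. Each statement about $V$ has a mirror image about $W$, which we use freely.

\subsection{DSIC Mechanisms}

The first lemma is the taxation principle for this setting, and extends the two-item characterization in~\cite{DSS}. Its point is that the same prices serve for every supply.

\begin{lemma}\label{lem:prices}
Fix a deterministic DSIC mechanism and a bid $w$ of $W$. There are prices $\pi_1(w),\dots,\pi_j(w)\in[0,\infty]$ with the following property. For a type $v$ of $V$, put
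\[
\sigma_r=v_r-\pi_r(w),\qquad u_r=\max\{0,\sigma_1,\dots,\sigma_r\},\qquad u_0=0.
\]
At supply $t_r$, shift the payments of $V$ by a constant so that type $0$ pays $0$. Then type $v$ has utility $u_r$, and her payment is at least $0$ and at least $\pi_i(w)$ for every item $i\le r$ that she holds.
\end{lemma}
The proof is in Appendix~\ref{app:missing}. We write $\phi_r(v)$ for the corresponding prices of $W$.

\paragraph{Notation}
We call $\sigma_r$ the \emph{surplus} of $V$ on item $r$. She \emph{claims} item $r$ if $\sigma_r>u_{r-1}$. She \emph{declines} it if $\sigma_r<u_{r-1}$ or $v_r=0$. In case of a tie she may do neither, and we assume nothing about how ties are broken.

\begin{corollary}\label{cor:claims}
In a deterministic DSIC mechanism:
\begin{enumerate}
\item A bidder receives every item that she claims. In particular, no item is claimed by both bidders.
\item At every supply, the value obtained by $V$ is either $0$ or $v_i$ for an item $i$ that she holds and does not decline.
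\end{enumerate}
\end{corollary}
\begin{proof}
If $V$ holds none of the items $1,\dots,r$, then $u_r=0$ because her payment is nonnegative. Otherwise let $i$ be a most valuable one that she holds. Then $u_r\le v_i-\pi_i(w)=\sigma_i$, so $\sigma_i=u_r\ge u_{i-1}$. This gives the second point, taking $r$ to be the last selected item to arrive. If she claims $r$, then $u_r>0$ and only $i=r$ satisfies $\sigma_i=u_r$. This gives the first point.
\end{proof}

\subsection{Consequences of a Finite Approximation}

For the rest of this section, fix a deterministic DSIC mechanism with factor $H$. We begin with types that bid on item $j$ alone. For $x,y>0$ define
\[
X(y)=\pi_j(ye_j),\qquad Y(x)=\phi_j(xe_j).
\]

\begin{lemma}\label{lem:boundary}
Let $x,y>0$. If $x>X(y)$ then $Y(x)\ge y$, and if $x<X(y)$ then $Y(x)\le y$. Moreover, $X$ is nondecreasing and $y/H\le X(y)\le Hy$.
\end{lemma}
\begin{proof}
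Consider the profile $(xe_j,ye_j)$. If $x>X(y)$, then $V$ claims and receives item $j$. So $W$ does not claim it, which gives $y\le Y(x)$, and the approximation guarantee gives $y\le Hx$. If $x<X(y)$, then $V$ declines every item. The welfare must be positive, so $W$ does not decline item $j$, which gives $y\ge Y(x)$. Here the guarantee gives $x\le Hy$. The bounds on $X(y)$ follow by varying $x$. Finally, if $y<y'$ and $X(y')<x<X(y)$, we get the contradiction $y'\le Y(x)\le y$.
\end{proof}

Set $y_0=1$ and $x_0=X(1)$. Both are positive and finite. An \emph{anchor of $W$} is a number $y>y_0$ at which $X$ is continuous. An \emph{anchor of $V$} is a number $x>x_0$ at which $Y$ is continuous. A monotone function has only countably many discontinuities, so the anchors are dense in $(y_0,\infty)$ and $(x_0,\infty)$ respectively.

\begin{lemma}\label{lem:anchors}
If $y$ is an anchor of $W$ and $x>X(y)$, then $x>x_0$ and $Y(x)>y$. If $x$ is an anchor of $V$ and $y>Y(x)$, then $y>y_0$ and $X(y)>x$.
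\end{lemma}
\begin{proof}
In the first case $x>X(y)\ge X(y_0)=x_0$. By continuity, some $y'>y$ has $X(y')<x$, and then $Y(x)\ge y'$ by Lemma~\ref{lem:boundary}. In the second case $x>X(y_0)$ gives $Y(x)\ge y_0$, so $y>y_0$. The rest is symmetric.
\end{proof}

\paragraph{Padding}
For a type $\alpha$, let $\val(\alpha)$ be its expected value for the set of all items that arrive. A \emph{padding for $V$} is a type $\alpha$ with $\alpha_j=0$ such that
\[
\alpha_r<\pi_r(ye_j)\quad\text{for every $r$ with $\alpha_r>0$ and every anchor $y$ of $W$.}
\]
A padding $\beta$ for $W$ is defined in the same way, using $\phi$ and the anchors of $V$. The zero vector is a padding for both. The \emph{benchmarks} of these paddings are
\[
F(\alpha)=\val(\alpha)+q_jy_0,\qquad G(\beta)=\val(\beta)+q_jx_0.
\]

\begin{lemma}\label{lem:cap}
All paddings satisfy $F(\alpha)\le H\cdot F(0)$ and $G(\beta)\le H\cdot G(0)$.
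\end{lemma}
\begin{proof}
Let $y$ be an anchor of $W$. At the profile $(\alpha,ye_j)$, bidder $V$ declines every item, so $\ALG\le q_jy$. Giving $V$ her best item and $W$ item $j$ shows that $\OPT\ge\val(\alpha)+q_jy$. Now let $y$ decrease to $y_0$ through anchors.
\end{proof}

\paragraph{Cheap bids}
Fix an item $s<j$, and paddings $\alpha$ and $\beta$ that vanish from item $s$ on. All earlier items have arrived when item $s$ does, so
\begin{equation}\label{eq:val}
\val(\alpha+ze_s)=\val(\alpha)+q_s\,(z-\|\alpha\|)^+ ,
\end{equation}
where $z^+=\max\{z,0\}$. A number $z\ge0$ is \emph{cheap for $V$} if
\[
Hq_sz<\val(\alpha+ze_s)+q_jy_0 .
\]
It is cheap for $W$ if the same holds with $\beta$ and $x_0$ in place of $\alpha$ and $y_0$. By~\eqref{eq:val} and $H\ge1$, the cheap numbers of a bidder form an interval $[0,z^*)$ with $0<z^*\le\infty$. The next lemma says that selling item $s$ to a cheap bid does not excuse wasting item $j$.

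\begin{lemma}\label{lem:mustsell}
Let $y$ be an anchor of $W$, let $z$ be cheap for $V$, and let $v=\alpha+ze_s+v_je_j$, where
\[
0\le v_j<X(y)+\bigl(z-\pi_s(ye_j)\bigr)^+ .
\]
Then $\phi_j(v)\le y$.
\end{lemma}
\begin{proof}
Consider the profile $(v,ye_j)$. Bidder $V$ declines the items before $s$ because $\alpha$ is a padding, and the items between $s$ and $j$ because she bids $0$ on them. She declines item $j$ by the bound on $v_j$. If $\phi_j(v)>y$, then $W$ declines every item, and so $\ALG\le q_sz$. But $\OPT\ge\val(\alpha+ze_s)+q_jy>Hq_sz$, a contradiction.
\end{proof}

\subsection{Arguing Simultaneously about the Prices of Both Bidders}

The following lemma is the core of the proof. It shows that one of the two bidders faces a high price for item $s$ against \emph{all} anchors of her opponent.

\begin{lemma}\label{lem:key}
Let $s<j$, and let $\alpha$ and $\beta$ be paddings for $V$ and $W$ that vanish from item $s$ on. Put $a=\|\alpha\|$ and $b=\|\beta\|$. Let $A,B>0$ be such that $A+a$ is cheap for $V$ and $B+b$ is cheap for $W$. Then at least one of the following holds:
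\begin{itemize}
\item[(i)] $\pi_s(ye_j)\ge A-a$ for every anchor $y$ of $W$;
\item[(ii)] $\phi_s(xe_j)\ge B-b$ for every anchor $x$ of $V$.
\end{itemize}
\end{lemma}

\begin{proof}
For any type $v$, put $\lead(v)=v_s-\max_{r<s}v_r$. Prices are nonnegative, so $V$ claims item $s$ at $(v,w)$ whenever $\lead(v)>\pi_s(w)$. Likewise $W$ claims it whenever $\lead(w)>\phi_s(v)$.

\begin{enumerate}
\item \emph{Choosing a side.} At least one of the following is true:
\begin{align}
&\pi_s(w)>A\quad\text{for every $w$ with }\lead(w)>B,\label{eq:side}\\
&\phi_s(v)>B\quad\text{for every $v$ with }\lead(v)>A.\notag
\end{align}
Indeed, counterexamples $w$ and $v$ would satisfy $\lead(v)>A\ge\pi_s(w)$ and $\lead(w)>B\ge\phi_s(v)$, so both would claim item $s$ at $(v,w)$. By symmetry, it suffices to show that~\eqref{eq:side} implies (i). Suppose instead that some anchor $y$ of $W$ has
\[
\delta:=A-\pi_s(ye_j)>a .
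\]
We construct a profile at which both bidders claim item $j$.

\item \emph{The type of $V$.} Since $\delta>a$ and $X(y)\ge x_0$, we can choose an anchor $x$ of $V$ and a number $x'$ with
\[
X(y)<x\qquad\text{and}\qquad x+a<x'<X(y)+\delta .
\]
Let $v=\alpha+Ae_s+x'e_j$. The number $A$ is cheap for $V$, so Lemmas~\ref{lem:mustsell} and~\ref{lem:anchors} give
\begin{equation}\label{eq:slack}
\phi_j(v)\le y<Y(x).
\end{equation}
Put $c=\min\{B,\phi_s(v)\}$.

\item \emph{When $V$ claims item $j$.} We show that $V$ claims item $j$ at $(v,w)$ for every $w$ such that
\begin{equation}\label{eq:goal}
\lead(w)>c\qquad\text{and}\qquad\pi_j(w)\le x .
\end{equation}
Her surplus on each item before $s$ is at most $a$. If $c=B$, her surplus on $s$ is negative by~\eqref{eq:side}. If $c=\phi_s(v)$, then $W$ claims $s$. In that case $V$ does not, so her surplus on $s$ is at most $u_{s-1}\le a$. Her surplus on the items between $s$ and $j$ is at most $0$. On item $j$ it is at least $x'-x>a$, so she claims $j$.

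\item \emph{The type of $W$.} Let $\epsilon>0$ be sufficiently small, and define
\[
w=\begin{cases}
\beta+(c+b+\epsilon)\,e_s+(y+b+2\epsilon)\,e_j&\text{if }\phi_s(xe_j)\le c,\\[2pt]
(c+\epsilon)\,e_s+(y+2\epsilon)\,e_j&\text{if }\phi_s(xe_j)>c.
\end{cases}
\]
In both cases $\lead(w)=c+\epsilon>c$. We check that $\pi_j(w)\le x$ by looking at the profile $(xe_j,w)$.
\begin{itemize}
\item In the first case, $w_s\le B+b+\epsilon$ is cheap for $W$ when $\epsilon$ is small. Also $w_s-\phi_s(xe_j)\ge b+\epsilon$. By~\eqref{eq:slack} we may assume $\epsilon<Y(x)-y$, and then
\[
w_j<Y(x)+b+\epsilon\le Y(x)+\bigl(w_s-\phi_s(xe_j)\bigr)^+ .
\]
The mirror image of Lemma~\ref{lem:mustsell} gives $\pi_j(w)\le x$.
\item In the second case, for small $\epsilon$ we have $w_s<\phi_s(xe_j)$ and, by~\eqref{eq:slack}, $w_j<Y(x)$. So $W$ declines every item. The welfare must be positive, so $V$ does not decline item $j$. This means that $\pi_j(w)\le x$.
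\end{itemize}
Thus $w$ satisfies~\eqref{eq:goal}, and $V$ claims item $j$ at $(v,w)$.

\item \emph{$W$ claims item $j$ too.} Let $b'=b$ in the first case and $b'=0$ in the second. At $(v,w)$, the surplus of $W$ is at most $b'$ on every item other than $s$ and $j$. On item $s$ it is at most $b'+\epsilon$, because $\phi_s(v)\ge c$. On item $j$ it is at least $b'+2\epsilon$, because $\phi_j(v)\le y$. Hence both bidders claim item $j$, contradicting Corollary~\ref{cor:claims}.\qedhere
\end{enumerate}
\end{proof}

We now apply this lemma to the items one after another.

\begin{lemma}\label{lem:growth}
Let $K>3$, and suppose that $q_{r+1}\le q_r/K$ for all $r<j$. Then
\[
\Bigl(1+\frac{1-3/K}{H}\Bigr)^{j-1}\le H^2 .
\]
\end{lemma}
\begin{proof}
Start with $\alpha=\beta=0$, and process the items $s=1,\dots,j-1$ in order. At the start of round $s$, put
\[
\bar A=\frac{F(\alpha)}{Hq_s},\qquad\bar B=\frac{G(\beta)}{Hq_s}.
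\]
We maintain the invariant that $\alpha$ and $\beta$ are paddings that vanish from item $s$ on, with $\|\alpha\|<\bar A/K$ and $\|\beta\|<\bar B/K$. This holds for $s=1$.

Take $A=(1-1/K)\bar A$ and $B=(1-1/K)\bar B$. Then $Hq_s(A+\|\alpha\|)<F(\alpha)$, so $A+\|\alpha\|$ is cheap for $V$. Similarly $B+\|\beta\|$ is cheap for $W$, and Lemma~\ref{lem:key} applies. Suppose that (i) holds, the other case being symmetric. Then every anchor $y$ of $W$ has
\[
\pi_s(ye_j)\ge A-\|\alpha\|>(1-2/K)\bar A .
\]
So $\alpha'=\alpha+(1-2/K)\bar A\,e_s$ is again a padding. By~\eqref{eq:val},
\[
F(\alpha')\ge F(\alpha)+q_s(1-3/K)\bar A=\Bigl(1+\frac{1-3/K}{H}\Bigr)F(\alpha).
\]
Replace $\alpha$ by $\alpha'$ and keep $\beta$. We have $\|\alpha'\|<\bar A$ and $\|\beta\|<\bar B$. The benchmarks do not decrease, so in the next round $\bar A$ and $\bar B$ are at least $K$ times larger. The invariant is therefore preserved.

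Each round multiplies the positive number $F(\alpha)G(\beta)$ by at least $1+(1-3/K)/H$. By Lemma~\ref{lem:cap}, its total growth is at most a factor of $H^2$.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
For the first two parts, let $t_1$ be the least point in the support of $T$. Given $t_r$, let $t_{r+1}$ be the least point $t$ in the support with $p_t\le p_{t_r}/6$, if there is one. Apply Lemma~\ref{lem:growth} with $K=6$ to any initial segment $t_1,\dots,t_j$. Since $\ln(1+z)\ge z/(1+z)$ for $z\ge0$, a mechanism with factor $H$ satisfies
\begin{equation}\label{eq:count}
j-1\le2(2H+1)\ln H\le6H\ln H .
\end{equation}
\begin{enumerate}
\item If the support is unbounded, the sequence never ends, because $p_t\to0$. So~\eqref{eq:count} fails for large $j$, whatever the value of $H$.

\item If the support is bounded, let $j$ be the full length of the sequence, and put $t_{j+1}=\infty$. Fix $r\le j$, and let $t^*$ be the last support point in $[t_r,t_{r+1})$. Then $p_{t^*}>p_{t_r}/6$. The hazard rate at $t^*$ is at most $1$. At each $t<t^*$ it equals $1-p_{t+1}/p_t\le\ln(p_t/p_{t+1})$. Hence the hazard rates in $[t_r,t_{r+1})$ add up to at most $1+\ln6<3$. Together with~\eqref{eq:count}, this gives $\Lambda\le3j\le3+18H\ln H$.

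\item Here every item is in the support. Select all of them, and apply Lemma~\ref{lem:growth} with $K=j=m$. We may assume $H\le m$, since otherwise the claim is immediate. Then
\[
2\ln m\ge(m-1)\ln\Bigl(1+\frac{1-3/m}{H}\Bigr)\ge\frac{(m-1)(1-3/m)}{H+1}\ge\frac{m-4}{H+1}.\qedhere
\]
\end{enumerate}
\end{proof}

\section{A Nearly Matching Mechanism and the Two-Item Case}\label{sec:upper}

We return to the original numbering of the items, and write $v_{it}$ for the bid of bidder $i$ for item $t$.

\paragraph{The weighted discount mechanism}
The score of bidder $i$ is $M_i=\max_tp_tv_{it}$. Her price for item $t$ is $\pi_{it}=(\max_{k\ne i}M_k)/p_t$. The \emph{winner} is the bidder of highest score, with ties broken by index. The winner $i$ receives item $t$ if $v_{it}-\pi_{it}$ is nonnegative and at least $v_{ir}-\pi_{ir}$ for every $r<t$. She pays the price of the last item she receives, if any. The other bidders receive nothing and pay nothing.

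\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The prices of bidder $i$ do not depend on her bid and are nondecreasing in $t$. So with any bid she pays the largest price among the items she holds, and her utility is at most $\max_{t\le T}(v_{it}-\pi_{it})^+$. A truthful winner attains this bound. For a truthful loser the bound is $0$, which she attains too. Hence the mechanism is DSIC and IR.

Let $i$ be the winner, let $M=p_tv_{it}$ be her score, and let $M'\le M$ be the highest other score. Her surplus on item $t$ is $(M-M')/p_t\ge0$. So she is assigned some item $r\le t$ whose surplus is at least this large, and
\begin{equation}\label{eq:alg}
\ALG\ge p_rv_{ir}\ge M'+\frac{p_r}{p_t}(M-M')\ge M .
\end{equation}
Every bid for an item $r$ is at most $M/p_r$. Summing over items gives $\OPT\le\sum_rp_r\cdot M/p_r\le mM$. Summing over bidders gives $\OPT\le n\,\E[M/p_T]=n\Lambda M$.
\end{proof}

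\begin{proof}[Proof of Theorem~\ref{thm:two}]
For the upper bound, let $\plo>0$ and run the mechanism above as if $p_2$ were $\hat p=\sqrt{\plo\pup}$. Let $M$ be the top score, and let $S_1\le S_2$ be the welfare with one and with two items. By~\eqref{eq:alg}, $(1-\hat p)S_1+\hat pS_2\ge M$. If the true probability is $p$, it follows that
\[
\ALG=(1-p)S_1+pS_2\ge M\min\{1,p/\hat p\},\qquad\OPT\le M(1+p/\hat p).
\]
So the factor is at most $1+\max\{p/\hat p,\hat p/p\}\le1+\sqrt{\pup/\plo}$.

For the lower bound, take a mechanism as in the theorem. Any factor can be replaced by a slightly larger one, so we may assume $H>1$. We use Section~\ref{sec:proof} for the distribution with $p_2=\pup$, taking $s=1$, $j=2$ and $\alpha=\beta=0$. For $\theta\in(0,1)$, the numbers
\[
A=\frac{\theta\,\pup\,y_0}{H-1},\qquad B=\frac{\theta\,\pup\,x_0}{H-1}
\]
are cheap for $V$ and $W$ respectively. By Lemma~\ref{lem:key} and symmetry, we may assume $\pi_1(ye_2)\ge A$ for every anchor $y$ of $W$. For $0<z<A$, bidder $V$ then obtains no value at the profile $(ze_1,ye_2)$, whichever supply occurs. Now evaluate this profile with $p_2=\plo$. The guarantee gives $z+\plo\,y\le H\plo\,y$. Letting $z\to A$, $y\to y_0$ and $\theta\to1$ yields
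\[
\pup\le(H-1)^2\,\plo .
\]
This is the claimed bound when $\plo>0$, and a contradiction when $\plo=0$.
\end{proof}

When there are many bidders, the linear lower bounds of~\cite{BBR,FFLMR} adapt to this model. We record the adaptation for completeness, and prove it in Appendix~\ref{app:missing}.

\begin{proposition}\label{prop:many}
If the support of $T$ is $\{1,\dots,m\}$, then every deterministic DSIC mechanism has factor at least $\E[\min\{n,T\}]$.
\end{proposition}

Letting $\Pr[T=m]$ tend to $1$ shows that for $n\ge m$, the worst-case factor $m$ in Theorem~\ref{thm:upper} cannot be improved at all.

\section{Conclusion and Open Questions}

For deterministic mechanisms that are truthful at every supply, knowing the distribution yields a finite approximation exactly when the supply is bounded. Even then, two bidders are enough to force a loss that is nearly linear in the total hazard. Several questions remain.

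\paragraph{The logarithmic gap}
For two bidders, is the best factor always $\Theta(\Lambda)$? The logarithm enters our proof because padding must grow by a factor of $H$ before it contradicts Lemma~\ref{lem:cap}. Padding the items between $s$ and $j$ as well might avoid this, but Lemma~\ref{lem:key} does not cover such bids.

\paragraph{Many bidders and a fixed distribution}
For a given distribution, Theorems~\ref{thm:main} and~\ref{thm:upper} leave a further gap of up to a factor of $n$. Do the losses caused by many bidders and by a large total hazard multiply, or do they only add?

\paragraph{Other arrival processes}
We used that an item arrives only if all earlier items do. Our bounds therefore do not cover items that arrive independently of one another, or repeated draws from a fixed set of item types. What can deterministic truthful mechanisms achieve in those models?

\appendix
\section{Deferred Proofs}\label{app:missing}

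\begin{proof}[Proof of Lemma~\ref{lem:prices}]
Let $S(v)\subseteq\{1,\dots,j\}$ be the set of selected items assigned to $V$ when she bids $v$. Let $P_r(v)$ be her payment at supply $t_r$, shifted so that $P_r(0)=0$. The shift does not affect incentives. Type $0$ has no value for any item, so DSIC for this type gives $P_r(v)\ge0$ for all $v$. For $i\le r$ define
\[
\pi_i^r=\inf\{P_r(v):i\in S(v)\},
\]
with $\inf\emptyset=\infty$. At supply $t_r$, the supremum over all bids of the utility of type $v$ is $\max_{i\le r}(v_i-\pi_i^r)^+$. By DSIC, the truthful bid attains it.

It remains to see that $\pi_i^r$ does not depend on $r$. Consider the type $ze_i$. If $z>\pi_i^r$, her utility is positive, so $i\in S(ze_i)$. If $z<\pi_i^r$, holding item $i$ would make her utility negative, so $i\notin S(ze_i)$. Thus $\pi_i^r$ is the threshold at which $i$ enters $S(ze_i)$. Since $S$ does not depend on the supply, neither does this threshold. We take it as $\pi_i(w)$.
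\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Suppose the mechanism has a finite factor $H$, and select all $m$ items. The proofs of Lemma~\ref{lem:prices} and Corollary~\ref{cor:claims} apply to any one bidder, with arbitrary fixed bids of all the others. Let $\pi_1,\dots,\pi_m$ be her prices.

Each $\pi_r$ is finite. Otherwise the type $ze_r$ would obtain no value for any $z$, and the guarantee would fail for large $z$. The prices are also nondecreasing. To see this, suppose $r<t$ and $\pi_r>\pi_t$. The type $(\pi_r+1)e_r+(\pi_t+2)e_t$ claims both items, so at supply $t$ she pays at least $\pi_r$. Her utility is then at most $\max\{1,2+\pi_t-\pi_r\}<2=u_t$, contradicting Lemma~\ref{lem:prices}.

Now let every bidder have value $1-t\epsilon$ for item $t$, where $0<\epsilon<1/m$. A bidder who does not receive item $1$ does not claim it, so all her prices are at least $1-\epsilon$. She therefore declines every later item and obtains no value. Hence $\ALG\le1$, while $\OPT\ge(1-m\epsilon)\,\E[\min\{n,T\}]$. Letting $\epsilon\to0$ completes the proof.
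\end{proof}

\end{document}
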